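# Persegrams of Compositional Models: the entropy cost of conditional dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

An active trail in a persegram shows that a conditional dependence is possible. The paper asks how many bits of entropy a variable needs, per bit of conditional mutual information, if all these dependences are to be present at once. Arbitrary finite sets of values are allowed. For generating sequences of $n$ distributions with polynomially many variables, the worst case is $\varphi^n$ up to a polynomial factor, where $\varphi$ is the golden ratio. If one system of distributions of $N$ variables, containing a distribution for each pair, must serve in all its permutations, the optimal ratio for its members is exactly $2^{N-1}-1$.

**Keywords:** Compositional model, Conditional mutual information, Strong faithfulness.

## 1 Introduction

Separation criteria for graphical models are usually complete: variables that they do not declare independent can be dependent. For Bayesian networks this is due to Geiger and Pearl [3]. Meek [9] showed that almost every discrete parametrization has all the possible dependences at once; see [2] for nonparametric versions. For compositional models, Jiroušek [6] proved that the absence of *$L$-active trails* in a *persegram* implies conditional independence, and remarked that this criterion is maximal. He also used persegrams to compare permutations of a generating sequence. The theory is developed further in [7].

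These results do not say how strong the dependences can be. A common lower bound on all of them is the *strong faithfulness* assumption of Zhang and Spirtes [12]. Uhler et al. [11] showed that for Gaussian networks it can fail on a large part of the parameter space. Such estimates of volume leave open what the best distribution achieves.

We answer this question for compositional models, measuring the weakest dependence against the entropy of a variable. Theorem 1 treats all permutations of a system that contains a distribution for each pair of variables, and gives the exact constant. Theorem 2 treats one sequence of length $n$ with polynomially many variables, and gives the exact exponential rate in $n$. Sequences of bounded dimension come arbitrarily close to this rate. In each case an information inequality valid for all models is matched by a construction. We know of no earlier determination of either the constant or the rate.

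## 2 Compositional models and information

We consider variables $X_v$, $v\in V=\{1,\dots,N\}$, with arbitrary finite sets of values $\mathbf X_v$. The marginal of $\pi$ for $X_K=(X_v)_{v\in K}$ is $\pi^{\downarrow K}$. Entropy $H$ and conditional mutual information $I$ are measured in bits, and logarithms are binary. We repeatedly use the nonnegativity of $I$ and the chain rule
$$I(X;Y,Z\mid W)=I(X;Y\mid W)+I(X;Z\mid W,Y).$$

**Definition 1** ([5]) Let $\pi_1,\pi_2$ be distributions of $X_{K_1},X_{K_2}$, and let $M=K_1\cap K_2$. If $\pi_1^{\downarrow M}$ vanishes wherever $\pi_2^{\downarrow M}$ does, their *composition* is
$$\pi_1\triangleright\pi_2=\pi_1\pi_2/\pi_2^{\downarrow M},\qquad 0/0=0.$$
The *model* of a *generating sequence* $\pi_1(K_1),\dots,\pi_n(K_n)$ is $\pi_1\triangleright\dots\triangleright\pi_n$, evaluated from the left. We always assume that it is defined.

Put $M_k=K_k\cap(K_1\cup\dots\cup K_{k-1})$ and $B_k=K_k\setminus M_k$. Every model has the form
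$$P(x)=\prod_{k=1}^n q_k(x_{B_k}\mid x_{M_k}),\tag{1}$$
where $q_k$ is a conditional distribution of $\pi_k$. Conversely, if (1) holds with any stochastic kernels $q_k$, then $P^{\downarrow K_k}=P^{\downarrow M_k}q_k$. Hence $P$ is the model of the sequence $P^{\downarrow K_1},\dots,P^{\downarrow K_n}$.

Following [3], we combine models by *independent products*, in which each $X_v$ is a tuple with one coordinate from each model. This preserves the form (1). Entropies and conditional mutual informations add up.

## 3 Persegrams and strength of dependence

**Definition 2** ([6]) The *persegram* of a generating sequence has a row for each variable and a column for each distribution. Column $k$ has *box-markers* in the rows of $B_k$ and *bullets* in the rows of $M_k$.

An *$L$-active trail* is a sequence of markers with the following properties:

1. successive markers are distinct and share a row (a horizontal connection) or a column (a vertical connection);
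2. at least one end of each vertical connection is a box-marker;
3. no horizontal connection lies in a row of $L$;
4. the two kinds of connection alternate, except that two vertical ones may meet at a box-marker in a row of $L$.

For distinct $i,j\notin L$, we call the triple $(i,j\mid L)$ *active* if such a trail joins the box-markers of $X_i$ and $X_j$.

By Theorem 2 of [6], $I(X_i;X_j\mid X_L)=0$ in the model whenever the triple is not active.

**Definition 3** The *strength* of a generating sequence is the minimum of $I(X_i;X_j\mid X_L)$, computed in its model, over the active triples of its persegram. If there are none, it is $+\infty$.

**Example 1** Consider the following persegram.

| | $\pi_1$ | $\pi_2$ | $\pi_3$ | $\pi_4$ |
|---|:-:|:-:|:-:|:-:|
| $X_i$ | ■ | | | |
| $Y_{0,1}$ | ■ | | ● | |
| $Y_{0,2}$ | ■ | | | ● |
| $Y_{1,1}$ | | ■ | ● | |
| $Y_{1,2}$ | | ■ | | ● |
| $X_j$ | | ■ | | |
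| $Z_1$ | | | ■ | |
| $Z_2$ | | | | ■ |

The trail from $X_i$ to $X_j$ through the third column is active given $Z_1,Y_{0,2}$. The trail through the fourth column is active given $Z_2,Y_{1,1}$. In every model,
$$I(X_i;X_j\mid Z_1,Y_{0,2})+I(X_i;X_j\mid Z_2,Y_{1,1})\le I(X_i;Y_{0,1}\mid Y_{0,2})+I(X_i;Y_{0,2})\le H(X_i).$$
The two dependences have to share the entropy of $X_i$, so the strength is at most $H(X_i)/2$.

Dependences belonging to different permutations of a sequence compete in a similar way.

**Theorem 1** *Let $N\ge2$.*

*(a) Let a finite system of distributions of groups of the variables $X_1,\dots,X_N$ contain a distribution $\pi_{uv}$ of each pair $X_u,X_v$. The distributions need not be consistent. Suppose that every permutation of the system has a defined model and strength at least $\delta$. Then, under each $\pi_{uv}$,*
$$H(X_u)\ge(2^{N-1}-1)\,\delta .$$

*(b) For every $\varepsilon>0$ there is a strictly positive distribution $\kappa$ of $X_V$ with*
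$$H(X_v)\le 2^{N-1}-1+\varepsilon,\qquad \log|\mathbf X_v|\le N2^{N+1}\qquad(v\in V),$$
*such that every generating sequence of marginals of $\kappa$, of any dimensions and in any order, has strength at least $1-\varepsilon$.*

**Proof of (a)** By symmetry it suffices to treat $X_1$ under $\pi_{12}$. For $1\in U\subseteq V$ and $v\ge2$, let $p(v)$ be the largest element of $U$ smaller than $v$. Take a permutation beginning with
$$\pi_{p(2)2},\ \pi_{p(3)3},\ \dots,\ \pi_{p(N)N}.$$
Its first term is always $\pi_{12}$. The remaining members of the system contribute only bullets and do not change the model, which we denote by $P_U$. If $|U|\ge2$, the triple $(1,\max U\mid V\setminus U)$ is active: a trail visits the box-markers of $U$ in increasing order, reaching each through the marker of its predecessor in the same column.

Write $[m]=\{1,\dots,m\}$. For $1\in U\subseteq[m]$ put
$$\Psi_m(U)=I(X_1;X_{\max U}\mid X_{[m]\setminus U})\quad\text{under }P_U .$$
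Let $m<N$, $s=\max U$ and $L=[m]\setminus U$. The models $P_U$ and $P_{U\cup\{m+1\}}$ have the same marginal for $X_{[m+1]}$. In it, $X_{m+1}$ is conditionally independent of the earlier variables given $X_s$. Therefore
$$\begin{aligned}\Psi_m(U)&=I(X_1;X_s,X_{m+1}\mid X_L)\\&=I(X_1;X_{m+1}\mid X_L)+I(X_1;X_s\mid X_L,X_{m+1})\\&=\Psi_{m+1}(U\cup\{m+1\})+\Psi_{m+1}(U).\end{aligned}$$
Starting from $\Psi_1(\{1\})=H(X_1)$, we obtain
$$H(X_1)=\sum_{1\in U\subseteq V}\Psi_N(U).$$
The term with $U=\{1\}$ is nonnegative, and each of the other $2^{N-1}-1$ terms is at least $\delta$. □

Part (b) is proved in the Appendix.

**Remark** The two-dimensional distributions thus force the whole cost, and adding all distributions of higher dimension does not raise it. The entropies in Theorem 1 are those of the distributions being composed. In the resulting models they may be larger, but in (b) they never exceed $N2^{N+1}$.

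Our main result concerns a single persegram. Let $\varphi=(1+\sqrt5)/2$.

**Theorem 2**

*(a) For every persegram with $n$ columns and $N\ge2$ rows there is a generating sequence with this persegram and strength at least $1$ such that, for all $v$,*
$$H(X_v)\le\log|\mathbf X_v|\le \tbinom N2\, n\,\varphi^n .$$

*(b) For every $n\ge2$ there is a persegram with $n$ columns, at most $n^2$ rows and a distinguished variable $X_i$, such that the model of every generating sequence with this persegram and strength $\delta$ satisfies*
$$H(X_i)\ge \frac{\varphi^{n-2}}{n}\,\delta .$$

*(c) For every $\gamma\in(1,\varphi)$ there is a $d$ such that, for all sufficiently large $n$, some persegram with $n$ columns and at most $d$ markers in each column forces $H(X_i)\ge\gamma^n\delta$ in the same sense.*

The proof needs several lemmas and is given in the Appendix.

**Example 2** Step D of the proof chains $q$ copies of Example 1. The result has $3q+1$ distributions of dimension at most four and $6q+2$ variables, and it forces $H(X_i)\ge2^q\delta$. Take $q=40$ and let $X_i$ be binary. Whatever the 121 distributions and the other sets of values are, some active triple carries less than $10^{-12}$ bits.

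**Remark** A Bayesian network on $N$ vertices gives a persegram with $n=N$, each column consisting of a vertex and its parents. The constructions use only the conclusion of Lemma 1 below, which holds for d-connected triples by the moralization criterion [8]. So $N^3\varphi^N$ bits per variable suffice to give one bit to every d-connected triple of any one network. By Theorem 1, a single distribution whose marginals serve all networks needs exponentially more.

## 4 Conclusions

The maximality of the trail criterion holds quantitatively only with an exponential loss. For $n$ distributions and polynomially many variables, the worst loss is $\varphi^n$ up to a polynomial factor. For all permutations of a system containing every pair, the optimal loss is exactly $2^{N-1}-1$.

The inequalities hold for all finite sets of values, but the matching constructions use large ones. We have not determined the optimal strength for binary variables, nor the rate for a single persegram as a function of the number of rows.

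## References

[1] A. Beimel (2011) Secret-sharing schemes: a survey. In *Coding and Cryptology*, LNCS 6639, pages 11-46.

[2] P. Boeken, P. Forré, J.M. Mooij (2024) Are Bayesian networks typically faithful? arXiv:2410.16004.

[3] D. Geiger, J. Pearl (1990) On the logic of causal models. In *Uncertainty in Artificial Intelligence 4*, pages 3-14.

[4] K. Jain (2004) Security based on network topology against the wiretapping attack. *IEEE Wireless Communications*, 11, pages 68-71.

[5] R. Jiroušek (1997) Composition of probability measures on finite spaces. In *Proceedings of UAI'97*, pages 274-281.

[6] R. Jiroušek (2008) Persegrams of compositional models revisited: conditional independence. In *Proceedings of IPMU'08*, pages 915-922.

[7] R. Jiroušek, V. Kratochvíl (2015) Foundations of compositional models: structural properties. *International Journal of General Systems*, 44, pages 2-25.

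[8] S.L. Lauritzen, A.P. Dawid, B.N. Larsen, H.G. Leimer (1990) Independence properties of directed Markov fields. *Networks*, 20, pages 491-505.

[9] C. Meek (1995) Strong completeness and faithfulness in Bayesian networks. In *Proceedings of UAI'95*, pages 411-418.

[10] W. Spohn (1988) Ordinal conditional functions: a dynamic theory of epistemic states. In *Causation in Decision, Belief Change, and Statistics II*, pages 105-134.

[11] C. Uhler, G. Raskutti, P. Bühlmann, B. Yu (2013) Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41, pages 436-463.

[12] J. Zhang, P. Spirtes (2003) Strong faithfulness and uniform consistency in causal inference. In *Proceedings of UAI'03*, pages 632-639.

## Appendix: Proofs of Theorems 2 and 1(b)

Let $\operatorname{col}(v)$ be the column of the box-marker of $X_v$. Write $k\to k'$ if $B_k\cap M_{k'}\ne\emptyset$; this implies $k<k'$. Let $\preceq$ be the partial order generated by these arrows. Note that $v\in K_k$ implies $\operatorname{col}(v)\preceq k$.

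For fixed $i\neq j$ and a set $A$ of columns, put
$$D(A)=\{k:\ k\preceq k'\text{ for some }k'\in A\cup\{\operatorname{col}(i),\operatorname{col}(j)\}\}.$$
A *route* for $(i,j\mid L)$ is a sequence $i=u_0,k_1,u_1,\dots,k_m,u_m=j$ with $u_{s-1},u_s\in K_{k_s}\setminus L$ for all $s$. Repetitions are allowed. The route *lies in* $D$ if all its columns $k_s$ belong to $D$. The first lemma is one direction of the moralization criterion [8], restated for persegrams.

**Lemma 1** *Every active triple $(i,j\mid L)$ has a route lying in $D(\operatorname{col}(L))$.*

**Proof** Take the maximal runs of vertical connections of an active trail. Their columns $k_1,\dots,k_m$, together with $i$, $j$ and the rows of the horizontal connections between the runs, form a route.

Suppose that some $k_s$ is outside $D(\operatorname{col}(L))$, and take the rightmost such column. Its run contains a box-marker, whose row is then outside $L\cup\{i,j\}$. By property 4, this marker is an end of the run. Its row is neither $i$ nor $j$, so a horizontal connection joins it to a bullet of a neighbouring run, in a column $k'$ with $k_s\to k'$. By the choice of $k_s$, the column $k'$ belongs to $D(\operatorname{col}(L))$. Then so does $k_s$, a contradiction. □

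**Lemma 2** *Suppose a uniform bit $\sigma$ is independent of $X_L$, is a function of $X_i$, and is also a function of $(X_j,X_L)$. Then $I(X_i;X_j\mid X_L)\ge1$.*

**Proof** $I(X_i;X_j\mid X_L)\ge I(\sigma;X_j\mid X_L)=H(\sigma\mid X_L)=1$. □

For a subset $A$ of a partially ordered set, let $A^<$ be the set of elements strictly below some element of $A$.

**Lemma 3** *A partially ordered set with $n$ elements has at most $\varphi^n$ antichains $A$ with $|A^<|\ge|A|$.*

**Proof** Form a random set $R$ by including each element independently with probability $\varphi^{-2}=1-\varphi^{-1}$. An antichain $A$ is the set of maximal elements of $R$ exactly when $A\subseteq R\subseteq A\cup A^<$. This has probability
$$\varphi^{-2|A|}\varphi^{-(n-|A|-|A^<|)}=\varphi^{-n+|A^<|-|A|}.$$
For the antichains in question, these are disjoint events of probability at least $\varphi^{-n}$. □

### Proof of Theorem 2

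There are four steps:

- **A** assigns to each active triple an antichain of the kind counted in Lemma 3;
- **B** builds one model for each pair of variables and each such antichain, proving (a);
- **C** extends the inequality of Example 1 to a grid, proving (b);
- **D** deletes rows from the grid, proving (c).

**Step A.** Let $(i,j\mid L)$ be active. By Lemma 1 there is an inclusion-minimal $A\subseteq\operatorname{col}(L)$ such that a route lies in $D(A)$. By minimality, $A$ is an antichain containing neither $\operatorname{col}(i)$ nor $\operatorname{col}(j)$. We show that $|A^<|\ge|A|$.

Among the routes in $D(A)$, choose one minimizing $k_1+\dots+k_m$. For $a\in A$, let $s(a)$ be the first index with $k_{s(a)}\notin D(A\setminus\{a\})$. It exists by the minimality of $A$. The column $k_{s(a)}$ is $\preceq a$ and is not $\preceq$ any other element of $A$, so the indices $s(a)$ are distinct. Put
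$$\mu(a)=\operatorname{col}(u_{s(a)-1}).$$
Either $\mu(a)=\operatorname{col}(i)$ or $\mu(a)\preceq k_{s(a)-1}$. In both cases $\mu(a)\in D(A\setminus\{a\})$, so $\mu(a)\ne k_{s(a)}$. Hence
$$\mu(a)\prec k_{s(a)}\preceq a .$$

Suppose $\mu(a)=\mu(a')$ with $s(a)<s(a')$. Then the part of the route between $u_{s(a)-1}$ and $u_{s(a')-1}$ can be replaced by the single column $\mu(a)$. That part contains $k_{s(a)}>\mu(a)$, so the sum decreases, which is impossible. Thus $\mu$ is an injection of $A$ into $A^<$.

**Step B.** Fix $i,j$ and a set $A$ obtained in Step A for some $L$, and write $D=D(A)$. We use a random flow modulo 2. Linear schemes of this kind are familiar from secret sharing and secure transmission in networks [1, 4].

Attach a bit $f(v,k)$ to each marker in the columns of $D$. Let $f$ be uniform on the solutions of the following equations modulo 2:

- the bits in each row other than $i$ and $j$ sum to zero;
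- the bits in each column of $D\setminus A$ sum to zero.

For $k\in A$, let $e_k$ be the sum of the bits in column $k$. Let $X_v$ consist of the bits in row $v$, together with $e_{\operatorname{col}(v)}$ if $\operatorname{col}(v)\in A$. If $\operatorname{col}(v)\notin D$, then $X_v$ is constant. Each variable has at most $2^n$ values, because a row that receives an extra bit is also subject to a row equation.

We check that this distribution has the form (1). Go through the columns $k\in D$ from the left. At column $k$, choose all bits in the rows of $B_k$ uniformly, subject to the equations of those rows and, if $k\notin A$, of column $k$. The only earlier bits involved are $f(v,k)$ for $v\in M_k$, and these are read from $X_{M_k}$. The local system is always solvable, with all bits not mentioned below set to zero:

- If $k\in A$, no nonzero bit is needed.
- If $k$ is $\operatorname{col}(i)$ or $\operatorname{col}(j)$, put the required parity on the box-marker of $X_i$ or $X_j$.
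- Otherwise there are $k'\in D$ and $v\in B_k\cap M_{k'}$. Put the required parity on both $f(v,k)$ and $f(v,k')$.

The number of local solutions does not depend on the earlier bits, so the procedure produces the uniform $f$. For $k\in A$, the bit $e_k$ is a function of $X_{M_k}$ and the new bits. This gives (1).

Now let $L$ be any set for which $A\subseteq\operatorname{col}(L)$ and a route for $(i,j\mid L)$ lies in $D$. Let $\sigma$ and $\sigma'$ be the sums of the bits in rows $i$ and $j$. Summing all bits by rows and by columns gives
$$\sigma+\sigma'=\sum_{k\in A}e_k.$$
The right side is a function of $X_L$. So $\sigma$ is a function of $X_i$ and also of $(X_j,X_L)$.

For each $s=1,\dots,m$, flip the bits $f(u_{s-1},k_s)$ and $f(u_s,k_s)$. Altogether this preserves all column sums, changes the row sums exactly at $i$ and $j$, and touches no row of $L$. It is therefore a bijection of the solution space that fixes $X_L$ and flips $\sigma$. Hence $\sigma$ is uniform and independent of $X_L$, and Lemma 2 gives $I(X_i;X_j\mid X_L)\ge1$.

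Take the independent product of these models over all $i<j$ and all sets $A$ arising in Step A. By Lemma 3 there are at most $\binom N2\varphi^n$ factors. Each adds at most $n$ to $\log|\mathbf X_v|$, and each active triple receives one bit from some factor. This proves (a).

**Step C.** Let $0\le r\le t$ and $t\ge1$. Take variables $X_i$, $X_j$, $Y_{a,b}$ and $Z_b$, where $0\le a\le r$ and $1\le b\le t$. We identify sets of variables with sets of rows. The first $r+1$ columns are
$$S_a=\{Y_{a,1},\dots,Y_{a,t}\},\qquad a=0,\dots,r,$$
with $X_i$ added to $S_0$ and $X_j$ added to $S_r$. They are followed by
$$T_b=\{Y_{0,b},\dots,Y_{r,b},Z_b\},\qquad b=1,\dots,t.$$
Example 1 is the case $r=1$, $t=2$.

Let $\beta=(b_1<\dots<b_a)$ be a sequence in $\{1,\dots,t\}$ with $0\le a\le r$, and put $b_0=0$. Define $L_\beta$ to consist of

- $Z_{b_1},\dots,Z_{b_a}$;
- the $Y_{p,c}$ with $p<a$ and either $c<b_p$ or $c>b_{p+1}$;
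- the $Y_{a,c}$ with $c<b_a$;
- the $Y_{p,c}$ with $p>a$ and $c\le b_a$.

If $a=r$, the triple $(i,j\mid L_\beta)$ is active. Its trail passes through $S_0,T_{b_1},S_1,\dots,T_{b_r},S_r$. It enters $T_{b_p}$ along the row of $Y_{p-1,b_p}$, visits the box-marker of $Z_{b_p}$, and leaves along the row of $Y_{p,b_p}$. In each $S_p$ it makes one vertical connection.

We prove that every model satisfies
$$\sum_{\beta=(b_1<\dots<b_r)}I(X_i;X_j\mid L_\beta)\le H(X_i).\tag{2}$$
For $\beta$ of length $a$, put $\Phi(\beta)=I(X_i;S_a\mid L_\beta)$. For the empty sequence this equals $H(X_i)$. For $a=r$ it is at least the corresponding term of (2). So it suffices to show, for $a<r$, that
$$\sum_{b>b_a}\Phi(\beta,b)\le\Phi(\beta).\tag{3}$$

Fix $b>b_a$, and put
$$W=L_\beta\cup\{Y_{a,c}:c>b\},\qquad F=S_{a+1}\cup\dots\cup S_r\cup\{Z_b\}.$$
The set $L_{(\beta,b)}$ is the union of $W$ and a subset of $F$. By the chain rule,
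$$\Phi(\beta,b)\le I(X_i;F\mid W)\le I(X_i;Y_{a,b}\mid W)+I(X_i;F\mid W,Y_{a,b}).\tag{4}$$

The last term vanishes. To see this, sum out of (1) all $Z$-variables except $Z_{b_1},\dots,Z_{b_a},Z_b$, and fix the values of $W$ and $Y_{a,b}$. The remaining factors fall into two groups.

- The factors of $S_0,\dots,S_a,T_{b_1},\dots,T_{b_a}$ have free variables only in $S_0\cup\dots\cup S_a$. Indeed, $W$ contains each $Z_{b_s}$ and each $Y_{p,b_s}$ with $p>a$.
- The factors of $S_{a+1},\dots,S_r,T_b$ have free variables only in $F$. Indeed, $Y_{a,b}$ is fixed, and for $p<a$ we have $b>b_a\ge b_{p+1}$, so $Y_{p,b}\in W$.

Thus $X_i$ and $F$ are conditionally independent. Summing (4) over $b$ and using the chain rule in decreasing order of $b$, we get
$$\sum_{b>b_a}\Phi(\beta,b)\le I(X_i;Y_{a,b_a+1},\dots,Y_{a,t}\mid L_\beta)\le\Phi(\beta).$$
This proves (3), and hence (2). In particular, $H(X_i)\ge\binom tr\delta$.

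The persegram has $n=r+t+1$ columns and $(r+2)t+2\le n^2$ rows. The sum $\sum_{r=0}^{\lfloor (n-1)/2\rfloor}\binom{n-1-r}{r}$ is the $n$-th Fibonacci number, which is at least $\varphi^{n-2}$. It has at most $n$ terms, so one of them is at least $\varphi^{n-2}/n$. This proves (b).

**Step D.** By the last estimate, there are integers $1\le r_0<t_0$ with $\binom{t_0}{r_0}>\gamma^{r_0+t_0}$. Take the grid with $r=qr_0$ and $t=qt_0$. Keep $Y_{a,b}$ only if, for some $g\in\{1,\dots,q\}$,
$$(g-1)r_0\le a\le gr_0\quad\text{and}\quad(g-1)t_0<b\le gt_0 .$$
Each column now has at most $d=2t_0$ markers. A model of the reduced persegram is a model of the full grid in which the deleted variables are constant, so (2) still holds.

If $\beta$ has exactly $r_0$ terms in each interval $((g-1)t_0,gt_0]$, its trail uses only rows that were kept. Therefore
$$H(X_i)\ge\binom{t_0}{r_0}^{q}\delta .$$
Given $n$, take $q=\lfloor(n-1)/(r_0+t_0)\rfloor$, and append columns with one new variable each until there are $n$ columns. For large $n$ the coefficient of $\delta$ exceeds $\gamma^n$. This proves (c). The choice $r_0=1$, $t_0=2$ gives Example 2. □

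### Proof of Theorem 1(b)

For each $U\subseteq V$ with $|U|\ge2$ we construct strictly positive distributions $\kappa^U_\eta$, $0<\eta<1$, on fixed sets of at most $3^N$ values per variable. As $\eta\to0$, they will have two properties:

- **(P1)** $H(X_v)$ tends to $1$ for $v\in U$ and to $0$ for $v\notin U$.
- **(P2)** For every sequence of marginals in which $(i,j\mid V\setminus U)$ is active, $I(X_i;X_j\mid X_{V\setminus U})$ in the model tends to a limit that is at least $1$.

This suffices. Let $\kappa$ be the independent product over all $U$. Each $v$ belongs to $2^{N-1}-1$ of the sets $U$, and $\log|\mathbf X_v|\le2^NN\log3\le N2^{N+1}$. A composition of marginals of $\kappa$ is the product of the corresponding compositions for the factors. Deleting columns without box-markers changes neither the model nor the active triples, and leaves only finitely many persegrams. So one small $\eta$ works for all of them.

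**Step A: the distribution.** We prescribe conditional distributions on rare events through powers of $\eta$, in the manner of Spohn's ranking functions [10].

A *state* is either a *sign* $\pm1$ or a *record*. A record is a function from a subset of $U$ to $\{\pm1\}$ that takes both values, viewed as a set of pairs. Put $|\theta|=0$ for a sign, and let $|\theta|$ be the size of the domain for a record. States can be negated, and we write $[\theta]=\{\theta,-\theta\}$.

Variables in $U$ take states as values, and the other variables take classes $[\theta]$. The *correct value* of $X_v$ under a state $\theta$ is $\theta$ if $v\in U$, and $[\theta]$ otherwise. For $v\in U$, put $\langle x\rangle_v=x$ if $x$ is a record, and $\langle x\rangle_v=\{(v,x)\}$ if $x$ is a sign.

Define a cost $c_v(\theta,x)$ as follows.

- The correct value costs $0$.
- An incorrect value costs $1$ if $v\notin U$. It also costs $1$ if $v\in U$, $\theta$ is a record and $\langle x\rangle_v\subseteq\theta$.
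- Every other value costs $G=(N+1)^2$.

For $M\subseteq V$ put
$$C(\theta,x_M)=(N+1)|\theta|+\sum_{v\in M}c_v(\theta,x_v),$$
and let $\kappa^U_\eta(x)$ be proportional to $\sum_\theta\eta^{C(\theta,x)}$.

Under each $\theta$, every variable has exactly one value of cost zero. Hence, for disjoint $B$ and $M$, the conditional distribution of $X_B$ given $x_M$ converges to the following rule: choose $\theta$ uniformly among the minimizers of $C(\cdot,x_M)$, and give all variables of $B$ their correct values. Taking $M=\emptyset$ gives (P1).

**Step B: the limit model.** We need the minimizers in three cases.

1. $M\cap U=\emptyset$. The two signs have the same cost, at most $N$, and records cost more. So $\theta$ is a uniform sign.
2. $M\cap U\ne\emptyset$, and all $x_v$ with $v\in M\cap U$ equal the same sign. This sign costs at most $N$ and is the only minimizer.
3. Neither case applies, and $\rho=\bigcup_{v\in M\cap U}\langle x_v\rangle_v$ is a function. Then $\rho$ is a record of cost at most $(N+1)|\rho|+N<G$. A state of cost below $G$ must be a record containing $\rho$, and a strictly larger record costs at least $(N+1)(|\rho|+1)$. So $\rho$ is the only minimizer.

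Fix a persegram. By (1), the composition of the marginals converges to a process that chooses a state $\theta_k$ for each column by the rule of Step A, with $M=M_k$ and $B=B_k$. By induction on $k$, every pair $(u,\sigma)$ in a record produced by the process satisfies $X_u=\sigma$. So the union $\rho$ is always a function, and only the three cases occur.

Call $k$ a *root* if $M_k\cap U=\emptyset$. The roots $a$ receive independent uniform signs $\sigma_a$, which determine all variables. Put $L=V\setminus U$. Negating all root signs negates every $\theta_k$ and fixes $X_L$. Hence each $\sigma_a$ is independent of $X_L$.

**Step C: what a state determines.** Define nonempty sets of roots by $R(k)=\{k\}$ if $k$ is a root, and otherwise by
$$R(k)=\bigcup_{v\in M_k\cap U}R(\operatorname{col}(v)).$$
Induction on $k$, using cases 1–3, gives two facts.

- If $\theta_k$ is a sign, then $\sigma_a=\theta_k$ for all $a\in R(k)$.
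- If $\theta_k$ is a record, then each $a\in R(k)$ belongs to $R(\operatorname{col}(u))$ for some $u$ in the domain of $\theta_k$.

For any such $u$, the value $\theta_k(u)=X_u=\theta_{\operatorname{col}(u)}$ is a sign, so it equals $\sigma_a$ by the first fact. Thus $\theta_k$ determines all $\sigma_a$ with $a\in R(k)$. Since $\theta_k$ and $-\theta_k$ have the same domain when they are records, the class $[\theta_k]$ determines all products $\sigma_a\sigma_{a'}$ with $a,a'\in R(k)$.

**Step D: a common bit.** Let $(i,j\mid L)$ be active. For each $k\in D(\operatorname{col}(L))$ there is a $w\in L\cup\{i,j\}$ with
$$R(k)\subseteq R(\operatorname{col}(w)).\tag{5}$$
This follows by downward induction on $k$. If $B_k$ meets $L\cup\{i,j\}$, take $w$ in the intersection. Otherwise $B_k\subseteq U$ and $k\to k'$ for some $k'\in D(\operatorname{col}(L))$, so $R(k)\subseteq R(k')$.

Take a route $u_0,k_1,\dots,k_m,u_m$ from Lemma 1, and choose roots $a_s\in R(\operatorname{col}(u_s))$. All $u_s$ lie in $U$, so $a_{s-1},a_s\in R(k_s)$. By (5), both lie in $R(\operatorname{col}(w_s))$ for some $w_s\in L\cup\{i,j\}$. By Step C, the product $\sigma_{a_{s-1}}\sigma_{a_s}$ is a function of $X_{w_s}$.

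Let $p$ be the last index with $a_p\in R(\operatorname{col}(i))$; it exists because $u_0=i$. Then $\sigma_{a_p}$ is a function of $X_i$, and $w_s\ne i$ for $s>p$. Since $\sigma_{a_m}$ is a function of $X_j$, the identity
$$\sigma_{a_p}=\sigma_{a_m}\prod_{s>p}\sigma_{a_{s-1}}\sigma_{a_s}$$
shows that $\sigma_{a_p}$ is also a function of $(X_j,X_L)$. By Step B it is uniform and independent of $X_L$. Lemma 2 gives $I(X_i;X_j\mid X_L)\ge1$ in the limit model. Conditional mutual information is continuous on a fixed finite space, so (P2) follows. □
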